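\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\dent}{\mathsf{h}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Courtade--Kumar Problem with up to Four Output Bits:\\ Sharp Coordinate-wise Bounds and High-Noise Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on the Boolean hypercube and let $Y$ be its image under a Binary Symmetric Channel with crossover probability $\alpha$. Javanmard and Woodruff showed that $\sum_i I(b(X);Y_i)\le 1-H(\alpha)$ for every two-valued function $b$. We extend this theorem to functions with $M\le 16$ values: in every dimension, at every noise level, and for every output distribution, the sum is at most $(1-H(\alpha))\log_2M$. The bound is attained for $M=2,4,8,16$. We then prove the same bound for the full mutual information $I(b(X);Y)$, provided that $M\le16$ and $(1-2\alpha)^2$ is below an absolute constant. This establishes, in the high noise regime, the cases $k\le4$ of a conjecture of Mahdavifar and Beirami on $k$-bit functions. For $M=2,4,8,16$ both results come with linear stability estimates. The main tool is a level-1 inequality for sets of arbitrary density. It implies that the centroid of a set of density $a\ge1/16$ has squared norm at most $\log_2(1/a)$.
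\end{abstract}

\section{Introduction}

How much can a short summary of a random string reveal about a noisy copy of that string? This question lies between quantization theory and the analysis of Boolean functions, and its answer depends on the length of the summary. For one bit it is best to store a coordinate. For many bits it can be better to store the nearest word of a code.

Throughout, $X$ is uniform on $\cube$ and $Y$ is obtained by sending $X$ through the memoryless channel $\BSC(\alpha)$, where $0\le\alpha\le1/2$. We write $\rho=1-2\alpha$ and $\lambda=\rho^2$, and $H$ denotes binary entropy. Courtade and Kumar \cite{CK} conjectured that $I(b(X);Y)\le1-H(\alpha)$ for every Boolean function $b$. They proved a coordinate-wise version for balanced $b$, and Javanmard and Woodruff removed the balance assumption.

\begin{theorem}[Theorem 2 in \cite{JW}]\label{thm:JW}
Every $b:\cube\to\{-1,1\}$ satisfies
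$$\sum_{i=1}^n I(b(X);Y_i)\le 1-H(\alpha).$$
\end{theorem}

The same paper sharpened Samorodnitsky's proof \cite{Sam} of the conjecture for small $\lambda$. The one-bit conjecture has since been proved at all noise levels \cite{CGJ,KT,MB,KS,OAI}, and a stability theorem is known \cite{KT2}.

These results do not extend to several bits by the chain rule, because $X$ is no longer uniform once an output bit is known. In fact the natural $k$-bit statement can fail. Chandar and Tchamkerten \cite{CT} found counterexamples with $k\ge11$, and Mahdavifar and Beirami \cite{MB} found high-noise counterexamples for every $k\ge8$. The statement is true for $k=n-1$ \cite{HO}. For small $k$, the following was proposed.

\begin{conjecture}[Conjecture 13 in \cite{MB}]\label{conj:MB}
If $2\le k\le7$, then every $b:\cube\to\{-1,1\}^k$ satisfies
$$I(b(X);Y)\le k\,(1-H(\alpha)).$$
\end{conjecture}

\subsection{Our Contributions}

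We extend both the coordinate-wise theorem and the high-noise theorem of \cite{JW} from two output values to sixteen. The \emph{cells} of a function $b:\cube\to[M]$ are the sets $A_z=b^{-1}(z)$, $z\in[M]$. We make no assumption on their sizes. A \emph{subcube of codimension $k$} is a set obtained by fixing $k$ coordinates.

\subsubsection{The Coordinate-wise Bound for Sixteen Values}

\begin{theorem}[Multi-bit Coordinate-wise Bound]\label{thm:main}
Let $2\le M\le16$. For every $n$, every $\alpha\in[0,1/2]$ and every $b:\cube\to[M]$,
$$\sum_{i=1}^n I(b(X);Y_i)\le(1-H(\alpha))\log_2M.$$
For $\alpha<1/2$, equality holds if and only if $M=2^k$ for an integer $k$ and every cell is a subcube of codimension $k$.
\end{theorem}

Theorem \ref{thm:JW} is the case $M=2$. Some restriction on $M$ is necessary, since the eight-bit example of \cite{MB} also violates the coordinate-wise bound (see Step 1 in Section \ref{sec:coord}). Already at $M=16$ there is a close competitor: the decoder of the $[7,4]$ Hamming code achieves a fraction $63/64$ of the bound as $\lambda\to0$.

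The proof rests on an inequality for a single cell. For a nonempty $A\subseteq\cube$, define its density, its centroid and the squared norm of its centroid by
$$a=\prob(X\in A),\qquad m=\E[X\mid X\in A],\qquad w=\|m\|_2^2.$$
Thus $a^2w$ is the level-1 Fourier weight of $\mathbf 1_A$. Let
$$G(w)=\begin{cases}2^w,&0\le w\le4,\\ 16\,\bigl(1+(w-4)\ln2\bigr),&w\ge4.\end{cases}$$

\begin{theorem}[Centroid Inequality]\label{thm:centroid}
Every nonempty $A\subseteq\cube$ satisfies $1/a\ge G(w)$. In particular, $w\le\log_2(1/a)$ whenever $a\ge1/16$.
\end{theorem}

Chang's inequality \cite{Chang,IMR} gives $w\le2\ln(1/a)$, and Yu \cite{Yu} improved it for both small and large sets. Subcubes are known to maximize $w$ at densities $1/2$ \cite{AS} and $1/4$ \cite{FWY}. Fang and Huang \cite{FH} proved this at density $1/8$ using a trigonometric majorant, and they predicted it at $1/16$. Ky and Dang \cite{KD} determined the maximum at the densities $1/(2^k+1)$, $k\le4$, by a computer-assisted argument, and derived high-noise results at those densities. For Theorem \ref{thm:main}, sharp bounds at isolated densities are not enough, because the cells may have any sizes. We note that $G(w)$ cannot be replaced by $2^w$ throughout. The Hamming ball of radius one in dimension $8$ has $a=9/256>1/32$ and $w=392/81>\log_2(1/a)$.

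To prove Theorem \ref{thm:centroid} we integrate the Margulis--Russo formula \cite{Mar,Rus} along a path of product measures and apply Jensen's inequality. Each coordinate moves along the quantile function of its own auxiliary distribution, a device borrowed from transport proofs of Pr\'ekopa--Leindler type inequalities (see \cite{Bar}). This reduces the problem to scalar estimates that can be checked by hand.

\subsubsection{Full Mutual Information in High Noise}

Let $T_\alpha f(x)=\E[f(Y)\mid X=x]$ and $L_1(f)=\sum_i\hat f(\{i\})^2$. For $f\ge0$ with $\E f=1$, let $\Ent(f)=\E[f\log_2f]$. Theorem 3 of \cite{JW} bounds $\Ent(T_\alpha f)$ by its first-order term plus $O(\lambda^2)$, with a constant that depends polynomially on $\|f\|_\infty$. Since cells may be arbitrarily small, we first improve this dependence.

\begin{theorem}[Uniform Entropy Bound]\label{thm:entropy}
There is an absolute constant $C$ such that, for every $\alpha$ and every $f:\cube\to[0,\infty)$ with $\E f=1$,
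$$\Ent(T_\alpha f)\le\frac{L_1(f)}{2\ln2}\,\lambda+C\lambda^2\bigl(1+\ln\E f^2\bigr)^2.$$
The exponent $2$ on the last factor cannot be lowered.
\end{theorem}

Next we show that nearly optimal functions have cells close to subcubes. For $n\ge k$ and $b:\cube\to[2^k]$, let
$$\Delta(b)=\sum_{z\in[2^k]}\min_{D}\ \prob(X\in A_z\triangle D),$$
where $D$ ranges over the subcubes of codimension $k$. Note that $0\le\Delta(b)\le2$.

\begin{theorem}[Linear Stability]\label{thm:stability}
There are absolute constants $c,\lambda_1>0$ such that, for $1\le k\le4$, $n\ge k$ and every $b:\cube\to[2^k]$,
\begin{align*}
\sum_{i=1}^nI(b(X);Y_i)&\le(k-c\,\Delta(b))\,(1-H(\alpha))&&\text{for all }\lambda,\\
I(b(X);Y)&\le(k-c\,\Delta(b))\,(1-H(\alpha))&&\text{for }\lambda\le\lambda_1.
\end{align*}
\end{theorem}

This leads to the multi-bit version of \cite[Theorem 5]{JW}.

\begin{theorem}[Optimality of Coordinates in High Noise]\label{thm:high}
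There is an absolute constant $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, $2\le M\le16$, every $n$ and every $b:\cube\to[M]$,
$$I(b(X);Y)\le(1-H(\alpha))\log_2M.$$
The equality cases are those of Theorem \ref{thm:main}. In particular, Conjecture \ref{conj:MB} holds when $k\le4$ and $\lambda\le\lambda_0$.
\end{theorem}

The threshold $\lambda_0$ does not depend on $n$ or on the output distribution. We do not compute its value.

\subsection{Organization}
Section \ref{sec:coord} proves Theorems \ref{thm:main} and \ref{thm:centroid}. Section \ref{sec:high} proves Theorems \ref{thm:high} and \ref{thm:stability}, and Section \ref{sec:app} records some applications. The proofs of the lemmas and of Theorem \ref{thm:entropy} are in the Appendix. Within all proofs, information and entropy are measured in nats.

\section{Multi-bit Coordinate-wise Mutual Information Bound}\label{sec:coord}

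We use the two functions
$$\ell(t)=\ln\cosh t,\qquad \phi(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)}.$$
The capacity of $\BSC(\alpha)$ in nats is $\phi(\rho)$, and $\lambda/2\le\phi(\rho)\le\lambda$.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:centroid}}

\noindent\textbf{Step 1: Reduction to Centroids.}
Let $a_z,m_z,w_z$ be the parameters of the cell $A_z$, and put
$$B(b)=\sum_za_zw_z,$$
where empty cells contribute zero. This is the high-noise coefficient studied in \cite{MB}. The bit $Y_i$ is uniform, and its conditional mean given $b(X)=z$ is $\rho m_{z,i}$. Hence
\begin{equation}\label{eq:single}
I(b(X);Y_i)=\sum_za_z\,\phi(\rho m_{z,i}).
\end{equation}
The power series gives $\lambda t^2/2\le\phi(\rho t)\le t^2\phi(\rho)$ for $|t|\le1$. (Convexity in the squared coefficient plays a similar role in \cite{CK,JW}.) Therefore
\begin{equation}\label{eq:sandwich}
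\frac\lambda2B(b)\le\sum_{i=1}^nI(b(X);Y_i)\le\phi(\rho)B(b).
\end{equation}
It suffices to show that $B(b)\le\log_2M$. The lower bound in \eqref{eq:sandwich} shows that this is also necessary. The eight-bit example in \cite[Proposition 12]{MB} has $B=8+1/16$, and the $[7,4]$ Hamming decoder has $B=7(3/4)^2=4-1/16$.

\bigskip
\noindent\textbf{Step 2: Reduction to Monotone Sets.}
We now study one nonempty set $A$, and apply the compression used in \cite{CK,JW}. Compression along coordinate $j$ moves each $x\in A$ with $x_j=-1$ to its neighbor in direction $j$, whenever that neighbor is not in $A$. It preserves $a$ and all $m_i$ with $i\ne j$, and it replaces $m_j$ by a number that is at least $|m_j|$. Every nontrivial compression increases $\sum_im_i$. Repeated compression therefore ends at a monotone (upward closed) set $A^*$ with
\begin{equation}\label{eq:compress}
a^*=a,\qquad m_i^*\ge|m_i|\quad\text{for all }i.
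\end{equation}
Since $G$ is increasing, it is enough to prove Theorem \ref{thm:centroid} for monotone sets. A monotone set does not depend on the coordinates with $m_j=0$, and we delete them. In Steps 3 and 4, $A$ is thus monotone and all $m_j$ are positive.

\bigskip
\noindent\textbf{Step 3: A Path Inequality.}
Set
$$K=\max\{w,4\},\qquad d=K-w,\qquad S=\sum_{i=1}^nm_iX_i,\qquad V=\Var(S\mid X\in A).$$
We add an index $0$, which behaves like $d$ extra coordinates fixed to $1$, although $d$ need not be an integer. Put $m_0=1$ and $u_j=m_j^2$ for $0\le j\le n$. Define probability weights by $\nu_0=d/K$ and $\nu_j=u_j/K$ for $j\ge1$. The quantity
$$\chi=\sum_{j=1}^nm_j^2(1-m_j^2)=K\sum_{j=0}^n\nu_j(1-u_j)$$
measures how far $m$ is from the centroid of a subcube.

Call a real random variable $\Theta$ \emph{admissible} if it has a density $p$ that is continuous and positive on an open interval and zero elsewhere, all its moments are finite, and $\E|\ln p(\Theta)|<\infty$. Write
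$$\dent(\Theta)=-\E\ln p(\Theta),\qquad q_\Theta(u)=\frac{\E\,\ell(\sqrt u\,\Theta)}{u},\qquad q_\Theta(0)=\frac{\E\Theta^2}2.$$

\begin{lemma}[Path Inequality]\label{lem:path}
Let $\Theta_0,\dots,\Theta_n$ be admissible, with a common mean $\tau$. Then
$$\ln K+\tau\Bigl(K-1+\frac VK\Bigr)+\sum_{j=0}^n\nu_j\bigl[\dent(\Theta_j)-(K+u_j)\,q_{\Theta_j}(u_j)\bigr]\le\ln\frac{2^d}{a}.$$
If every $\Theta_j$ is nonpositive, then the left side is at most $0$.
\end{lemma}

Only the means of the $\Theta_j$ have to agree, so each distribution can be adapted to its own $u_j$.

\bigskip
\noindent\textbf{Step 4: Choosing the Paths.}
We use Lemma \ref{lem:path} twice. Its second assertion, in which $\tau<0$, bounds $V$ from below.

\begin{lemma}[Variance Bound]\label{lem:variance}
$V\ge0.78\,\chi/(K+2)$.
\end{lemma}

For the first assertion we take $\tau=11/12$. This choice makes the inequality exact for a subcube of codimension four.

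\begin{lemma}[Scalar Estimate]\label{lem:scalar}
For every real $K\ge4$ and every $u\in(0,1]$ there is an admissible $\Theta$ with mean $11/12$ such that
$$\ln K+\frac{11}{12}\Bigl(K-1+\frac{0.78\,(1-u)}{K+2}\Bigr)+\dent(\Theta)-(K+u)\,q_\Theta(u)\ge\ln G(K)+\frac{1-u}{200}.$$
\end{lemma}

Choose $\Theta_j$ from Lemma \ref{lem:scalar} with $u=u_j$, and average the resulting inequalities with the weights $\nu_j$. By Lemma \ref{lem:variance}, the averaged left side is at most the left side in Lemma \ref{lem:path}. Hence $\ln(2^d/a)\ge\ln G(K)+\chi/(200K)$. Since $G(K)=2^dG(w)$, every nonempty monotone set satisfies
\begin{equation}\label{eq:strong}
\frac1a\ge G(w)\exp\Bigl(\frac{\chi}{200\max\{w,4\}}\Bigr).
\end{equation}
By Step 2, $1/a\ge G(w)$ holds for all nonempty sets. If $a\ge1/16$, then $G(w)\le16$, so $w\le4$ and $2^w\le1/a$. This proves Theorem \ref{thm:centroid}.

\bigskip
\noindent\textbf{Step 5: Summing over the Cells.}
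Let $\kappa=\log_2M\le4$. The function $G$ is convex and differentiable, so it lies above its tangent at $\kappa$:
$$G(w)\ge\Lambda(w):=M\bigl(1+(w-\kappa)\ln2\bigr).$$
Put $e_z=1-a_z\Lambda(w_z)$, with $e_z=1$ for an empty cell. Theorem \ref{thm:centroid} gives $e_z\ge0$. Since $\sum_za_z=1$,
\begin{equation}\label{eq:deficit}
M\ln2\cdot\bigl(\kappa-B(b)\bigr)=\sum_{z\in[M]}e_z\ge0.
\end{equation}
Together with \eqref{eq:sandwich}, this proves the inequality in Theorem \ref{thm:main}. The exponential factor in \eqref{eq:strong} yields the following refinement.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $2\le M\le16$.
\begin{enumerate}
\item If $M$ is not a power of two, there is $\gamma>0$ such that $B(b)\le\log_2M-\gamma$ for all $n$ and $b$.
\item If $M=2^k$, then for every $\varepsilon>0$ there is $\gamma>0$ such that $B(b)\le k-\gamma$ for all $n\ge k$ and all $b$ with $\Delta(b)\ge\varepsilon$.
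\end{enumerate}
\end{lemma}

Adding unused coordinates changes none of the mutual informations, so we may assume $n\ge4$. If $\alpha<1/2$ and equality holds in Theorem \ref{thm:main}, then $B(b)=\kappa$. Lemma \ref{lem:rigid} then gives $M=2^k$ and $\Delta(b)=0$. Conversely, if all cells are subcubes of codimension $k$, then each $m_z$ has $k$ entries equal to $\pm1$ and all other entries zero. In that case \eqref{eq:single} gives equality. \qed

\section{Optimality of Coordinates in the High Noise Regime}\label{sec:high}

We keep the two-part plan of \cite{Sam,JW}. An entropy expansion excludes the functions that are far from the optimizers, and a local estimate handles the others. Here Lemma \ref{lem:rigid} replaces the structure theorem for near-dictatorships.

For a nonempty cell let $f_z=\mathbf 1_{A_z}/a_z$. Given $b(X)=z$, the density of $Y$ with respect to the uniform measure is $T_\alpha f_z$. Hence
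\begin{equation}\label{eq:cells}
I(b(X);Y)=\sum_za_z\,\Ent(T_\alpha f_z).
\end{equation}
We have $L_1(f_z)=w_z$ and $\E f_z^2=1/a_z$, and $a(1+\ln(1/a))^2\le4/e$ on $(0,1]$. Theorem \ref{thm:entropy} therefore gives an absolute constant $C'$ such that, for $M\le16$,
\begin{equation}\label{eq:expand}
I(b(X);Y)\le\frac\lambda2B(b)+C'\lambda^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:high}}
Again assume $n\ge4$. If $M$ is not a power of two, then \eqref{eq:expand} and Lemma \ref{lem:rigid} give
$$I(b(X);Y)\le\kappa\,\phi(\rho)-\gamma\lambda/2+C'\lambda^2.$$
This is strictly less than $\kappa\,\phi(\rho)$ for $0<\lambda<\gamma/(2C')$.

If $M=2^k$, then Theorem \ref{thm:stability} gives the bound for $\lambda\le\lambda_1$, and shows that equality requires $\Delta(b)=0$. When $\Delta(b)=0$, every entropy in \eqref{eq:cells} equals $k\phi(\rho)$, so equality holds. There are finitely many values of $M$, so one $\lambda_0$ serves for all of them. \qed

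\subsection{Proof of Theorem \ref{thm:stability}}
All implied constants below are absolute. Assume $\rho\le1/2$, and suppose first that $\Delta(b)\le1/32$.

Fix a cell $A$ and a nearest subcube $D$ of codimension $k$, and let $\varepsilon=\prob(X\in A\triangle D)$. Then $a\ge1/32$. By symmetry we may take $D=\{x_1=\dots=x_k=1\}$. Put
$$f=\mathbf 1_A/a,\qquad f_0=2^k\mathbf 1_D,\qquad g=f-f_0.$$
Then $\E g=0$, and for $p\ge1$ we have $\|g\|_p\le\varepsilon^{1/p}/a+|1/a-2^k|=O(\varepsilon^{1/p})$. Every linear form $l$ satisfies $\|l\|_4\le3^{1/4}\|l\|_2$, so H\"older's inequality gives $L_1(g)\le\sqrt3\,\|g\|_{4/3}^2$. Consequently
\begin{equation}\label{eq:Tg}
\|T_\alpha g\|_2^2\le\lambda L_1(g)+\lambda^2\|g\|_2^2=O(\lambda\varepsilon^{3/2}+\lambda^2\varepsilon).
\end{equation}

Let $F=T_\alpha f$ and $F_0=T_\alpha f_0$, so that $F_0(y)=\prod_{i\le k}(1+\rho y_i)\ge1/16$. The inequality $\ln t\le t-1$ gives
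\begin{equation}\label{eq:chi2}
\Ent(F)=\E[F\ln F_0]+\E\Bigl[F\ln\frac F{F_0}\Bigr]\le\E[F\ln F_0]+\E\frac{(F-F_0)^2}{F_0}.
\end{equation}
The last term is at most $16\|T_\alpha g\|_2^2$. The first term can be computed exactly. We have $\ln(1+\rho y_i)=\phi(\rho)+(y_i-\rho)\artanh\rho$ and $\hat F(\{i\})=\rho m_i$, so
$$\E[F\ln F_0]=k\phi(\rho)-\rho\artanh\rho\sum_{i\le k}(1-m_i)\le k\phi(\rho)-\lambda\sum_{i\le k}(1-m_i).$$
Moreover, $a\sum_{i\le k}(1-m_i)\ge2\,\prob(X\in A\setminus D)=\varepsilon+a-2^{-k}$. Combining this with \eqref{eq:Tg} and \eqref{eq:chi2},
$$a\,\Ent(T_\alpha f)\le ak\phi(\rho)-\lambda(\varepsilon+a-2^{-k})+O(\lambda\varepsilon^{3/2}+\lambda^2\varepsilon).$$
When we sum over the $2^k$ cells, the terms $a-2^{-k}$ cancel. By \eqref{eq:cells},
$$I(b(X);Y)\le k\phi(\rho)-\lambda\Delta(b)\Bigl(1-O\bigl(\sqrt{\Delta(b)}+\lambda\bigr)\Bigr).$$
So there is an absolute $\varepsilon_0>0$ such that $I(b(X);Y)\le k\phi(\rho)-\lambda\Delta(b)/2$ whenever $\Delta(b)\le\varepsilon_0$ and $\lambda\le\varepsilon_0$.

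Now suppose $\Delta(b)>\varepsilon_0$. Lemma \ref{lem:rigid} gives $B(b)\le k-\gamma$ for an absolute $\gamma>0$. For $\lambda\le\gamma/(4C')$, inequality \eqref{eq:expand} and the bound $\Delta(b)\le2$ yield
$$I(b(X);Y)\le k\phi(\rho)-\gamma\lambda/4\le k\phi(\rho)-\gamma\lambda\Delta(b)/8.$$
Since $\lambda\ge\phi(\rho)$, the two cases prove the second inequality of the theorem with $c=\min\{1/2,\gamma/8\}$.

Finally, the $Y_i$ are independent, so $\sum_iI(b(X);Y_i)\le I(b(X);Y)$. By \eqref{eq:sandwich}, we get $\lambda B(b)/2\le(k-c\Delta(b))\phi(\rho)$ for all small $\lambda$. Letting $\lambda\to0$ gives $B(b)\le k-c\Delta(b)$. The upper bound in \eqref{eq:sandwich} now proves the first inequality at every noise level. \qed

\section{Applications}\label{sec:app}

\subsection{Channels of Unequal Quality}
Suppose that coordinate $i$ passes through $\BSC(\alpha_i)$, and that $b$ takes $2^k$ values with $k\le\min\{4,n\}$. By \eqref{eq:single}, $I(b(X);Y_i)$ is at most $\beta_i(1-H(\alpha_i))$ bits, where $\beta_i=\sum_za_zm_{z,i}^2\in[0,1]$. Since $\sum_i\beta_i=B(b)\le k$, the coordinate-wise sum is at most the sum of the $k$ largest capacities. Storing the $k$ most reliable coordinates attains this value.

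\subsection{Vector Quantization}
Let $c_1,\dots,c_M\in\R^n$ with $2\le M\le16$, and let $b(x)$ be the index of a point nearest to $x$. Replacing each point by the centroid of its cell shows that
$$\E\min_z\|X-c_z\|_2^2\ge n-B(b)\ge n-\log_2M.$$
For $k\le\min\{4,n\}$, the least mean squared error of a $k$-bit quantizer of $X$ is therefore exactly $n-k$.

\subsection{Average Distance of Binary Codes}
Two independent uniform points of $A$ have expected Hamming distance $(n-w)/2$. By Theorem \ref{thm:centroid}, this is at least $\frac12\log_2|A|$ for every code with $|A|\ge2^{n-4}$. This extends the subcube bounds of \cite{AS,FWY,FH} to all sizes in that range.

\section{Conclusion}
The coordinate-wise theorem of Javanmard and Woodruff holds, with the factor $\log_2M$, for all functions with $M\le16$ values. In the high noise regime the same bound holds for the full mutual information. We have not proved the full-information bound outside that regime, and we do not treat five, six or seven bits. For those lengths a cell-by-cell argument cannot give the sharp bound, since sets of density $1/32$ can have $w>5$ (see \cite{FH}). A proof would have to use the fact that the cells fit together into a partition.

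\begin{thebibliography}{99}
\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4 (1976), 925--939.
\bibitem{AS} I. Alth\"ofer and T. Sillke. An ``average distance'' inequality for large subsets of the cube. \emph{J. Combin. Theory Ser. B} 56 (1992), 296--301.
\bibitem{Bar} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134 (1998), 335--361.
\bibitem{CT} V. Chandar and A. Tchamkerten. Most informative quantization functions. \emph{Information Theory and Applications Workshop}, 2014.
\bibitem{Chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113 (2002), 399--419.
\bibitem{CGJ} Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff. A proof of the most informative Boolean function conjecture. arXiv:2609.24931, 2026.
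\bibitem{CK} T. A. Courtade and G. R. Kumar. Which Boolean functions maximize mutual information on noisy inputs? \emph{IEEE Trans. Inform. Theory} 60 (2014), 4515--4525.
\bibitem{FH} Y. Fang and H. Huang. Average pairwise Hamming distance of a subset in a hypercube. arXiv:2610.40486, 2026.
\bibitem{FWY} F.-W. Fu, V. K. Wei, and R. W. Yeung. On the minimum average distance of binary codes: linear programming approach. \emph{Discrete Appl. Math.} 111 (2001), 263--281.
\bibitem{HO} W. Huleihel and O. Ordentlich. How to quantize $n$ outputs of a binary symmetric channel to $n-1$ bits? \emph{Proc. IEEE ISIT}, 2017.
\bibitem{IMR} R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.} 28 (2014), 173--176.
\bibitem{JW} A. Javanmard and D. P. Woodruff. Progress on the Courtade-Kumar conjecture: optimal high-noise entropy bounds and generalized coordinate-wise mutual information. arXiv:2601.09679, 2026.
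\bibitem{KS} D. Kramer and M. Saglam. On the most informative Boolean function under noise. arXiv:2611.05430, 2026.
\bibitem{KD} V. K. Ky and A. Dang. Thirty conjectures in Boolean function analysis. arXiv:2612.30196, 2026.
\bibitem{KT} V. K. Ky and T. Tran. Dictators are most informative. arXiv:2609.24184, 2026.
\bibitem{KT2} V. K. Ky and T. Tran. Stability of the Courtade-Kumar inequality. arXiv:2609.31797, 2026.
\bibitem{MB} H. Mahdavifar and A. Beirami. The most informative bit and beyond: a proof of the Courtade--Kumar conjecture and multibit extensions. arXiv:2609.26444, 2026.
\bibitem{Mar} G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. \emph{Problemy Peredachi Informatsii} 10 (1974), 101--108.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OAI} OpenAI. Sharp binary-information contraction on the discrete cube. Preprint, github.com/openai/math, 2026.
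\bibitem{OSW} O. Ordentlich, O. Shayevitz, and O. Weinstein. An improved upper bound for the most informative Boolean function conjecture. \emph{Proc. IEEE ISIT}, 2016.
\bibitem{Rus} L. Russo. On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 229--237.
\bibitem{Sam} A. Samorodnitsky. On the entropy of a noisy function. \emph{IEEE Trans. Inform. Theory} 62 (2016), 5446--5464.
\bibitem{WW} E. T. Whittaker and G. N. Watson. \emph{A Course of Modern Analysis}, 4th ed. Cambridge University Press, 1927.
\bibitem{Yu} L. Yu. On average distance, level-1 Fourier weight, and Chang's lemma. arXiv:2504.02593, 2025.
\end{thebibliography}

\clearpage
\appendix
\section{Appendix: Proofs of the Lemmas}

The product formula for $\cosh$ gives, with $\omega_r=(r-\frac12)\pi$,
$$\frac{\ell(\sqrt u\,\theta)}u=\sum_{r\ge1}\int_0^{\theta^2/\omega_r^2}\frac{dz}{1+uz}.$$
Hence every $\Theta$ with finite moments, including a constant, satisfies
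\begin{equation}\label{eq:signs}
q_\Theta'\le0,\qquad q_\Theta''\ge0,\qquad q_\Theta'''\le0\qquad\text{on }[0,1].
\end{equation}

\subsection{Proof of Lemma \ref{lem:path}}
For $j\ge1$, let $\partial_jA$ be the set of points of $A$ whose neighbor in direction $j$ lies outside $A$. By monotonicity, $x_j=1$ on $\partial_jA$. Write $\E_j$ for the uniform average over $\partial_jA$, and $\E_0$ for the uniform average over $A$.

If $g$ does not depend on $x_j$, then the two ends of each $j$-edge inside $A$ cancel in $\sum_{x\in A}x_jg(x)$. Taking $g=1$ shows that $|\partial_jA|=m_j|A|$. For general such $g$ we obtain
\begin{equation}\label{eq:edge}
\E_0[X_jg]=m_j\,\E_jg.
\end{equation}

For $t\in\R^{n+1}$ define
$$F(t)=\Bigl(\frac{e^{t_0}}{\cosh t_0}\Bigr)^{d}\ \E_0\prod_{i=1}^n\frac{e^{t_iX_i}}{\cosh t_i}.$$
The expectation is $1/a$ times the probability of $A$ under a product measure. Thus $0\le F\le2^d/a$, and $F(0)=1$. For $0\le j\le n$ put
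$$\Phi_j(t,X)=d\,\bigl(t_0-\ell(t_0)\bigr)+\sum_{i=1}^n\bigl(t_iX_i-\ell(t_i)\bigr)-t_j-\ell(t_j).$$
The derivative of $e^{t_jX_j}/\cosh t_j=1+X_j\tanh t_j$ is $X_j/\cosh^2t_j$. The logarithmic derivative of $e^{t_0}/\cosh t_0$ is $e^{-t_0-\ell(t_0)}$. With \eqref{eq:edge}, this gives the Margulis--Russo formula in the form
$$\frac{\partial F}{\partial t_j}=m_j\,\E_je^{\Phi_j}\quad(j\ge1),\qquad\frac{\partial F}{\partial t_0}=d\,\E_0e^{\Phi_0}.$$
In particular $F$ is nondecreasing in each variable, so $F(t)\le1$ when all $t_j\le0$.

Let $\theta_j:(0,1)\to\R$ be the quantile function of $\Theta_j$. It is continuously differentiable with $\theta_j'>0$, and
$$\int_0^1\theta_j(s)\,ds=\tau,\qquad\int_0^1\ln\theta_j'(s)\,ds=\dent(\Theta_j),\qquad\int_0^1\ell(m_j\theta_j(s))\,ds=u_j\,q_{\Theta_j}(u_j).$$
The total increase of $F$ along the path $t_j(s)=m_j\theta_j(s)$ is
$$J=K\sum_{j=0}^n\nu_j\int_0^1\E_j\exp\bigl(\ln\theta_j'(s)+\Phi_j(t(s),X)\bigr)\,ds.$$
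We have $J\le2^d/a$ in general, and $J\le1$ if all $\Theta_j$ are nonpositive. Apply Jensen's inequality jointly in $(j,s,X)$. Since $K\nu_0=d$ and $K\nu_i=u_i$ for $i\ge1$, the result is
$$\ln J\ge\ln K+\tau\Bigl(d+\sum_{j=0}^n\nu_j(\E_jS-m_j)\Bigr)+\sum_{j=0}^n\nu_j\bigl[\dent(\Theta_j)-(K+u_j)\,q_{\Theta_j}(u_j)\bigr].$$

It remains to identify the coefficient of $\tau$. Apply \eqref{eq:edge} with $g=S-m_jX_j$, multiply by $m_j$ and sum over $j\ge1$. As $\E_0S=w$,
$$\sum_{j=1}^nu_j(\E_jS-m_j)=\E_0S^2-w=V+w(w-1).$$
The index $0$ contributes $K\nu_0(\E_0S-1)=d(w-1)$. The coefficient of $\tau$ is therefore
$$d+\frac{V+(w+d)(w-1)}K=K-1+\frac VK.$$
This proves both assertions. \qed

\subsection{Proof of Lemma \ref{lem:variance}}
Let $R$ have density $K(1-t)^{K-1}$ on $(0,1)$, and let $\Theta=\artanh R$. Then $\Theta$ has density $Ke^{-(K-1)\theta}\cosh^{-K-1}\theta$ on $(0,\infty)$. Writing $\vartheta=\E\Theta$ and $q=q_\Theta$, we get
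$$\dent(\Theta)=-\ln K+(K-1)\vartheta+(K+1)q(1).$$
The second assertion of Lemma \ref{lem:path}, with every $\Theta_j=-\Theta$, now reads
$$\frac{\vartheta V}K\ge\sum_{j=0}^n\nu_j\bigl[(1-u_j)\,q(1)-(K+u_j)\bigl(q(u_j)-q(1)\bigr)\bigr].$$
By \eqref{eq:signs}, $0\le q(u)-q(1)\le(1-u)(q(0)-q(1))$. Hence
\begin{equation}\label{eq:VW}
V\ge\frac{W}{\vartheta}\,\chi,\qquad\text{where }W=q(1)-(K+1)\bigl(q(0)-q(1)\bigr).
\end{equation}

We estimate $W/\vartheta$ through the moments $\mu_r=\E R^r=r!/((K+1)\cdots(K+r))$. For even $r\ge2$, let $o_r=1+\frac13+\dots+\frac1{r-1}$. The power series of $\artanh t$, of $-\frac12\ln(1-t^2)$ and of $\frac12\artanh^2t$ give
$$\vartheta=\sum_{r\text{ odd}}\frac{\mu_r}r,\qquad q(1)=\sum_{r\ge2\text{ even}}\frac{\mu_r}r,\qquad q(0)=\sum_{r\ge2\text{ even}}\frac{o_r\mu_r}r.$$
Consequently
$$\frac W{\mu_2}=\frac12-\sum_{r\ge4\text{ even}}c_r(K),\qquad c_r(K)=\frac{(K+1)(o_r-1)-1}r\cdot\frac{\mu_r}{\mu_2}.$$
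By the AM--GM inequality, the first term satisfies
$$c_4(K)=\frac{K-2}{(K+3)(K+4)}\le\frac1{11+2\sqrt{30}}<0.0456.$$
For $r\ge6$, $c_r(K)$ is a positive constant times $(K-\gamma_r)/((K+3)\cdots(K+r))$, where $\gamma_r=\frac1{o_r-1}-1\le\frac78$. Its logarithmic derivative is at most $\frac1{K-7/8}-\frac4{K+6}$, which is negative for $K\ge4$. Thus $c_r(K)\le c_r(4)$. Similarly, $\vartheta/\mu_1$ is decreasing in $K$.

At $K=4$ the three expectations have closed forms. Integrate by parts, and use
$$\frac{(1-t)^3}{1+t}=\frac8{1+t}-(t^2-4t+7),\qquad\int_0^1\frac{\artanh t}{1+t}\,dt=\frac{\pi^2}{24}.$$
This gives
\begin{align*}
\vartheta&=\int_0^1\frac{(1-t)^3}{1+t}\,dt=8\ln2-\frac{16}3=0.211844\ldots,\\
q(1)&=\int_0^1\frac{t(1-t)^3}{1+t}\,dt=\frac{67}{12}-8\ln2=0.0381558\ldots,\\
q(0)&=\int_0^1\frac{(1-t)^3\artanh t}{1+t}\,dt=\frac{\pi^2}3+\frac{11}6-\frac{22}3\ln2=0.0401221\ldots.
\end{align*}
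At $K=4$ we therefore have $\vartheta/\mu_1=5\vartheta<1.06$ and $W/\mu_2=15\,(6q(1)-5q(0))>0.4248$. Since $c_4(4)=1/28$, it follows that $\sum_{r\ge6}c_r(4)<0.0395$.

For every $K\ge4$ we conclude that $W/\mu_2>0.5-0.0456-0.0395>0.414$, and so
$$\frac W\vartheta\ge\frac{0.414}{1.06}\cdot\frac{\mu_2}{\mu_1}=\frac{0.414}{1.06}\cdot\frac2{K+2}>\frac{0.78}{K+2}.$$
The lemma follows from \eqref{eq:VW}. \qed

\subsection{Proof of Lemma \ref{lem:scalar}}
Write $\tau=11/12$ and $x=K-4\ge0$. Let $\mathcal D$ denote the left side of the claimed inequality minus $\ln G(K)$. We must choose $\Theta$ so that $\mathcal D\ge(1-u)/200$.

\medskip
\noindent\textbf{Preliminary bounds.}
By convexity in $x$,
\begin{equation}\label{eq:tangent}
\frac{0.78\,\tau}{K+2}=\frac{0.715}{6+x}\ge0.119-0.02x.
\end{equation}
The remaining dependence on $K$ is controlled by
$$\Omega(x)=\ln\Bigl(1+\frac x4\Bigr)-\ln(1+x\ln2)+\Bigl(\ln2-\frac14\Bigr)x.$$
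We have $\Omega(0)=\Omega'(0)=0$ and $\Omega''(x)=(x+1/\ln2)^{-2}-(x+4)^{-2}>0$. On $[0,\frac12]$, $\Omega''\ge1.943^{-2}-\frac1{16}>\frac15$. Hence $\Omega(x)\ge x^2/10$ on that interval, and $\Omega'\ge1/10$ beyond it. It follows that
\begin{equation}\label{eq:Omega}
\Omega(x)-\sigma x\ge-\tfrac52\sigma^2\qquad\text{for all }x\ge0\text{ and }0\le\sigma\le\tfrac1{10}.
\end{equation}

Our distributions come from one family. Let $P$ have the $\mathrm{Beta}(r,s)$ distribution, and let $T=\frac12\ln\frac P{1-P}$. With $\psi=\Gamma'/\Gamma$, the variable $T$ has density $Z^{-1}e^{(r-s)t}\cosh^{-r-s}t$ on $\R$, and
\begin{equation}\label{eq:beta}
Z=2^{r+s-1}\frac{\Gamma(r)\Gamma(s)}{\Gamma(r+s)},\qquad\E T=\frac{\psi(r)-\psi(s)}2,\qquad\Var\,T=\frac{\psi'(r)+\psi'(s)}4.
\end{equation}
Every positive multiple of $T$ is admissible.

\medskip
\noindent\textbf{Case 1: $u=1-\delta$ with $0\le\delta\le1/5$.}
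Take $\Theta=T$ with $(r,s)=(4,1)$, and write $q=q_\Theta$. The density is $\frac14e^{3\theta}\cosh^{-5}\theta$ and the mean is $\tau$. Thus $\dent(\Theta)=\ln4-3\tau+5q(1)$.

We need three values. From $\ell(\Theta)=-\frac12\ln(4P(1-P))$, $\E\ln P=-\frac14$ and $\E\ln(1-P)=-\frac{25}{12}$, we obtain $q(1)$. Formula \eqref{eq:beta} gives $q(0)$. Integration by parts gives $\E[1+\Theta(3-5\tanh\Theta)]=0$, so $\E[\Theta\tanh\Theta]=\frac34$, which determines $q'(1)$. The results are
$$q(1)=\frac76-\ln2>0.4735,\qquad q(0)=\frac14+\frac{\pi^2}{24},\qquad q'(1)=\frac38-q(1).$$
Consider the quadratic polynomial that matches these three values. The interpolation error at $u$ is $q'''(\zeta)\,u(u-1)^2/6$ for some $\zeta\in[0,1]$, and this is nonpositive by \eqref{eq:signs}. Therefore
$$q(u)-q(1)\le-q'(1)\,\delta+\bigl(q(0)-q(1)+q'(1)\bigr)\delta^2\le0.09852\,\delta+0.0892\,\delta^2\le0.1164\,\delta.$$
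Substitute into $\mathcal D$, using $\tau-q(1)=\ln2-\frac14$, and then apply \eqref{eq:tangent} and \eqref{eq:Omega}:
\begin{align*}
\mathcal D&=\Omega(x)+\delta\,q(1)-(5+x-\delta)\bigl(q(u)-q(1)\bigr)+\frac{0.715\,\delta}{6+x}\\
&\ge\Omega(x)-0.1364\,\delta x+0.0105\,\delta+0.1164\,\delta^2\\
&\ge0.0105\,\delta+(0.1164-0.0466)\,\delta^2\ \ge\ \frac\delta{200}.
\end{align*}

\medskip
\noindent\textbf{Case 2: $0<u\le4/5$.}
Binet's second formula and the duplication formula \cite[Chapter 12]{WW} give, for $y>0$,
$$\ln\Gamma\bigl(y+\tfrac12\bigr)=y\ln y-y+\tfrac12\ln(2\pi)-2\int_0^\infty\frac{\arctan(t/y)}{e^{2\pi t}+1}\,dt.$$
Since $\int_0^\infty t\,(e^{2\pi t}+1)^{-1}dt=\frac1{48}$, this identity and its derivative imply
\begin{equation}\label{eq:gamma}
\ln\Gamma\bigl(y+\tfrac12\bigr)\ge y\ln y-y+\tfrac12\ln(2\pi)-\frac1{24y},\qquad0\le\psi\bigl(y+\tfrac12\bigr)-\ln y\le\frac1{24y^2}.
\end{equation}
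We also use Stirling's bound $\ln\Gamma(y+1)\le(y+\frac12)\ln y-y+\frac12\ln(2\pi)+\frac1{12y}$.

Let $N=K/u\ge5$. For $\xi\in[0,0.7]$ put $N_\pm=N(1\pm\xi)/2$, and take $T$ with $(r,s)=(N_++\frac12,N_-+\frac12)$. At $\xi=0$ its mean is zero. At $\xi=0.7$ we have $N_-\ge3/4$, so \eqref{eq:gamma} gives
$$\E T\ge\artanh(0.7)-\tfrac1{27}>0.83>\tau\sqrt{4/5}.$$
By continuity we can fix $\xi\in[0,0.7]$ with $\E T=\tau\sqrt u$. Set $\Theta=T/\sqrt u$, which has mean $\tau$. From the density of $T$,
$$\dent(\Theta)-(K+u)\,q_\Theta(u)=\ln Z-N\xi\tau\sqrt u-\tfrac12\ln u.$$
By \eqref{eq:beta}, \eqref{eq:gamma} and Stirling's bound,
$$\ln Z\ge N\phi(\xi)+\frac12\ln\frac{2\pi}N-\frac1{6N(1-\xi^2)}-\frac1{12N}.$$
The two subtracted terms total at most $0.412/N\le0.103\,u$. The functions $\phi$ and $\ell$ are convex conjugates, so $\phi(\xi)-\xi t\ge-\ell(t)$ for every $t$. With $q_\tau(u)=\ell(\tau\sqrt u)/u$, we obtain
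$$\dent(\Theta)-(K+u)\,q_\Theta(u)\ge\frac12\ln\frac{2\pi}K-Kq_\tau(u)-0.103\,u.$$
Insert this into $\mathcal D$, and use \eqref{eq:tangent} together with $\frac12\ln(1+\frac x4)\ge\ln(1+\frac x4)-\frac x8$. The result is
\begin{equation}\label{eq:case2}
\mathcal D\ge\Omega(x)+\beta(u)-\sigma(u)\,x,
\end{equation}
where
\begin{align*}
\beta(u)&=\tfrac12\ln(8\pi)+\tfrac{11}4-4\ln2-4q_\tau(u)-0.103\,u+0.119\,(1-u),\\
\sigma(u)&=\ln2-\tfrac{25}{24}+q_\tau(u)+0.02\,(1-u).
\end{align*}
For fixed $x\ge0$, the right side of \eqref{eq:case2} is concave in $u$, by \eqref{eq:signs}. It is therefore enough to bound it at $u=0$ and $u=4/5$. We have
$$\tfrac12\ln(8\pi)+\tfrac{11}4-4\ln2>1.58949,\qquad q_\tau(0)=\tfrac{121}{288},\qquad q_\tau(4/5)<0.3801.$$
These values give
$$\beta(0)>0.0279,\quad\sigma(0)<0.092,\qquad\beta(4/5)>0.0104,\quad\sigma(4/5)<0.036.$$
By \eqref{eq:Omega}, the right side of \eqref{eq:case2} is at least $0.0279-\frac52(0.092)^2>0.006$ at $u=0$, and at least $0.0104-\frac52(0.036)^2>0.007$ at $u=4/5$. Hence $\mathcal D\ge1/200$ throughout this case. \qed

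\subsection{Proof of Lemma \ref{lem:rigid}}
Fix $M$, and consider a sequence of functions $b$, in arbitrary dimensions, with $B(b)\to\kappa$. Both parts follow if we show that $\kappa$ is an integer and that $\Delta(b)\to0$ along a subsequence.

By \eqref{eq:deficit}, $e_z\to0$ for every $z$. Fix $z$ and drop it from the notation. The cell $A$ is eventually nonempty, and $a\Lambda(w)\to1$. With $S=\sum_im_iX_i$, Jensen's inequality gives $ae^w\le\E e^S\le e^{w/2}$, which is Chang's bound. Thus $e^{w/2}\le1/a=(1+o(1))\Lambda(w)$. As $\Lambda$ is affine, both $w$ and $1/a$ stay bounded.

Let $A^*$ be the monotone set from \eqref{eq:compress}, with parameters $m^*,w^*,\chi^*$. By \eqref{eq:strong},
$$\Lambda(w)\le\Lambda(w^*)\le G(w^*)\le\frac1a\exp\Bigl(-\frac{\chi^*}{200\max\{w^*,4\}}\Bigr)\le\frac1a=\Lambda(w)+o(1).$$
It follows that $w^*-w\to0$, and then that $\chi^*\to0$. Moreover,
$$\sum_i(m_i^*-|m_i|)^2\le w^*-w,\qquad\sum_i\min\{m_i^*,1-m_i^*\}^2\le4\chi^*.$$
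So there are vectors $v\in\{-1,0,1\}^n$ with $\|m-v\|_2\to0$. The number $j$ of nonzero entries of $v$ is bounded, and we pass to a subsequence on which it is constant. Then $w\to j$ and $1/a\to\Lambda(j)$.

Let $D$ be the subcube on which $x_i=v_i$ for all $i$ with $v_i\ne0$. A union bound gives
$$\prob(X\notin D\mid X\in A)\le\sum_{i:\,v_i\ne0}\frac{1-v_im_i}2\to0.$$
Hence $a\le(1+o(1))2^{-j}$, and so $2^j\le\Lambda(j)$. But $\Lambda$ is the tangent at $\kappa$ to the strictly convex function $w\mapsto2^w$. This forces $j=\kappa$. Thus $\kappa$ is an integer, $a\to2^{-\kappa}$, and $\prob(X\in A\triangle D)\to0$. Repeating the argument for each of the $M$ cells gives $\Delta(b)\to0$ along a subsequence. \qed

\section{Proof of Theorem \ref{thm:entropy}}

As in \cite{OSW,JW}, we combine a Taylor bound with hypercontractivity. The additional step is to spend part of the noise on reducing the norm of $f$ to a constant.

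Write $U_\rho=T_\alpha$ for the noise operator with correlation $\rho$. We use three standard facts.
\begin{enumerate}
\item For $0\le\sigma\le1$, $\|U_\sigma f\|_2\le\|f\|_{1+\sigma^2}$ \cite[Chapter 9]{OD}.
\item If $g$ has degree at most $j$, then $\|g\|_4\le3^{j/2}\|g\|_2$ \cite[Chapter 9]{OD}.
\item If $f\ge0$ and $\E f=1$, then $\Ent(U_\rho f)\le\rho^2\,\Ent(f)$ \cite{AG}.
\end{enumerate}
Let $Q=1+\ln\E f^2\ge1$. Jensen's inequality under the density $f$ gives
$$\Ent(f)\le\ln\E f^2\le Q,\qquad\E f^{1+1/Q}\le(\E f^2)^{1/Q}\le e.$$

If $\lambda Q\ge1/12$, the third fact gives $\Ent(U_\rho f)\le\lambda Q\le12\lambda^2Q^2$, as required.

Otherwise, $r=\sqrt{3\lambda Q}\le1/2$. The first fact, with $\sigma^2=1/Q$, gives $\|U_\sigma f\|_2\le e$. Let $Z=U_\rho f-1$, and let $Z_j$ be its homogeneous part of degree $j\ge1$. By the second fact,
$$\|Z_j\|_4\le3^{j/2}(\rho/\sigma)^j\,\|U_\sigma f\|_2\le e\,r^j.$$
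Thus $\|Z_1\|_4\le er$ and $\|Z-Z_1\|_4\le2er^2$. By symmetry, $\E Z_1^3=0$. Orthogonality and H\"older's inequality now give, with absolute constants,
$$\E Z=0,\qquad\E Z^2=\lambda L_1(f)+O(r^4),\qquad|\E Z^3|=O(r^4),\qquad\E Z^4=O(r^4).$$
Multiplying $\ln(1+z)\le z-z^2/2+z^3/3$ by $1+z$ shows that
$$(1+z)\ln(1+z)\le z+\frac{z^2}2-\frac{z^3}6+\frac{z^4}3\qquad(z\ge-1).$$
Taking expectations gives $\Ent(U_\rho f)\le\lambda L_1(f)/2+O(\lambda^2Q^2)$ in nats. This is the stated bound.

To see that the exponent is optimal, let $f$ be the density of the uniform distribution on the two points $\pm(1,\dots,1)$. Its Fourier coefficients equal $1$ on sets of even size and $0$ on sets of odd size. Hence $L_1(f)=0$ and $Q=1+(n-1)\ln2$, while for fixed $n$
$$\lim_{\lambda\to0}\frac{\Ent(U_\rho f)}{\lambda^2}=\frac12\binom n2.$$
As $n\to\infty$ this limit grows like $Q^2$, so no smaller power of $Q$ suffices. \qed

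\end{document}
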